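\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

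\title{A Sharp Isoperimetric Inequality for Area-Based Pursuit\\ by Faster Heterogeneous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team can pursue an evader by greedily shrinking the area $A$ of the set of points that the evader can reach first. For faster pursuers with heterogeneous speeds, Mammadov and Ranasinghe showed that this sends each pursuer toward the centroid of its share of the boundary, and they supported capture by simulation. We prove that this law always captures and that its worst-case guarantee is exactly the best possible. The setting is simple motion in obstacle-free $\mathbb{R}^n$, with every pursuer faster than the evader. For point capture, each team has a constant $\gamma>0$ such that the law forces $A(t)^{1/n}\le A(0)^{1/n}-\gamma t$ until capture. For every initial area there is a state from which no strategy guarantees a smaller area at any time. The greedy law therefore solves the dynamic game in which the evader chooses an initial state of given area, for all nondecreasing payoffs of the area history at once. For any number of pursuers with compact convex capture zones, its capture time $T$ satisfies $A(0)\ge k_n(\alpha)(V_eT)^n$. Here $V_e$ is the evader's speed, $\alpha$ is the largest evader-to-pursuer speed ratio, and $k_n(\alpha)$ is the volume of an explicit teardrop. No strategy achieves a better constant for all teams. We also show that no strategy can be optimal from every individual state at all horizons.
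\end{abstract}

\section{Introduction}
Robot teams that patrol airspace or protect assets must coordinate against an opponent whose next move is unknown. Differential games model such conflicts precisely \cite{isaacs}, but the dimension of the game grows with each added pursuer, and optimal strategies are rarely available. Area-based control is a popular way around this difficulty \cite{huang11,zhou,pierson,shah}. The pursuers summarize the state by one number, the area of the evader's safe-reachable set, and each of them descends its own gradient of that number.

Mammadov and Ranasinghe \cite{mr} computed these gradients for faster pursuers with different speeds. They obtained a simple rule, which we call the \emph{centroid law}: each pursuer heads for the centroid of the part of the boundary that it contributes. Their optimality statement concerns the rate of change of the area at a single instant, and their evidence for capture is numerical. Two questions remain. Does the law always capture? Is it optimal in any game played over time? A pursuer that aims at a centroid need not aim at the evader, so the usual distance argument does not answer the first question. As for the second, greedy rules usually lose something over a long horizon.

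\begin{center}
\begin{tcolorbox}[colback=gray!5!white,colframe=cyan!60!black,boxrule=0.5pt,arc=5pt]
Our main contribution is an exact answer to both questions for faster pursuers with point capture in obstacle-free space. The centroid law captures from every state. In the worst case over initial states of a given area, no strategy guarantees a smaller area at any time, or an earlier capture. This holds for every team size, every list of speeds and every dimension $n\ge2$.
\end{tcolorbox}
\end{center}

This is Theorem~\ref{thm:team}. Theorem~\ref{thm:iso} gives the best guarantee that is independent of team size, and it allows convex capture zones. It is an isoperimetric inequality between the initial area and the capture time $T$. In three dimensions, where area means volume, it reads
\[
T\le\frac{1+\alpha}{V_e}\left(\frac{3A(0)}{4\pi(1-\alpha)}\right)^{1/3},
\]
where $V_e$ is the evader's speed and $V_e/\alpha$ is the speed of the slowest pursuer. The extremal shape is a teardrop, bounded in the plane by the inner loop of a lima\c{c}on.

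The proof runs the game backward. If all pursuers retreat along collision courses with the evader, the safe-reachable set grows by at least a Minkowski summand. For point capture, that summand is itself the safe-reachable set of a state from which the evader can survive for one unit of time. The Brunn--Minkowski inequality then bounds the rate of progress at every state by the rate at the smallest such state. This is why the upper and lower bounds agree exactly.

\section{Related Work}
Earlier work bears on our results in three ways: i)~capture guarantees for area-based control, ii)~containment and capture time under other strategies, and iii)~the geometric and analytic tools that we use.

Area minimization was introduced for Voronoi cells by Huang et al.\ \cite{huang11} and Zhou et al.\ \cite{zhou}. They proved capture within a positive radius for identical players in a bounded convex domain. Pierson et al.\ \cite{pierson} treated several evaders and higher dimensions, and Shah and Schwager \cite{shah} treated uncertain evader positions. These works concern equal speeds. The closest work to ours is \cite{mr}, to which the planar centroid law for heterogeneous speeds is due. To our knowledge, capture under that law has not been proved, and no area-based law has been shown to attain the value of a dynamic game with several pursuers.

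It is classical that a pursuer who knows the evader's current velocity can hold a constant bearing, and that the Apollonius balls are then nested \cite{isaacs,petrosyan}. Pshenichnyi \cite{pshenichnyi} used this parallel pursuit for teams, and we use it as a comparison control. Dorothy et al.\ \cite{dorothy} confine the evader near its initial Apollonius disc using positions alone. Huang et al.\ \cite{huang25} prove nesting with capture radii and solve team games whose payoff depends on the capture location. Nesting shows that the area can be kept from growing, whereas we need the exact rate at which it can be made to fall. For capture time, Von Moll et al.\ \cite{vonmoll} propose a geometric team policy, and Casini and Garulli \cite{casini} determine the optimum within a factor of two for three equal-speed pursuers in the plane. Patra et al.\ \cite{patra} maintain encirclement of a slower evader with a time bound of order $(1-\alpha)^{-1}$ for fixed initial distances. Our planar bound has order $(1-\alpha)^{-1/4}$ for fixed initial area, and this order is optimal.

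The passage from Brunn--Minkowski to a boundary inequality follows the classical proof of Wulff's theorem on crystal shapes \cite{gardner}. Sampled feedback for semiconcave Lyapunov functions is standard in nonsmooth control \cite{rifford}. Our existence proof borrows the energy-dissipation argument from the theory of gradient flows \cite{ags}.

\section{Problem Formulation}
There are $N\ge1$ pursuers and one evader in $\mathbb{R}^n$, $n\ge2$. Their motion is
\begin{equation}
\dot\bp_i=V_i\bu_i,\qquad \dot\be=V_e\bv,\qquad \|\bu_i\|\le1,\quad\|\bv\|\le1,
\end{equation}
with measurable controls and $V_i>V_e>0$. Put $\alpha_i=V_e/V_i$ and $\alpha=\max_i\alpha_i<1$. Pursuer $i$ carries a nonempty compact convex \emph{capture zone} $Z_i$. The capture time $T$ is the first time at which $\be\in\bp_i+Z_i$ for some $i$. \emph{Point capture}, the model of \cite{mr}, means $Z_i=\{\bo\}$ for all $i$. A ball $Z_i$ models a capture radius.

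We place the origin at the evader. Write
\[
\bz_i=\bp_i-\be,\qquad Y_i=\bz_i+Z_i,\qquad d_i=\dist(\bo,Y_i).
\]
A \emph{state} is a tuple $\bz=(\bz_1,\dots,\bz_N)$ with all $d_i>0$. The Apollonius ball of a point $\by\ne\bo$ that moves at speed $V_i$ is
\[
\cB_i(\by)=\{\bq:\|\bq\|\le\alpha_i\|\bq-\by\|\}.
\]
It has center $-\alpha_i^2\by/(1-\alpha_i^2)$ and radius $\alpha_i\|\by\|/(1-\alpha_i^2)$. The \emph{safe-reachable set} is the convex body
\begin{equation}
\cS(\bz)=\bigcap_{i=1}^N\cD_i(Y_i),\qquad
\cD_i(Y)=\bigcap_{\by\in Y}\cB_i(\by)=\{\bq:\|\bq\|\le\alpha_i\dist(\bq,Y)\}.
\end{equation}
We call $A=\Vol(\cS)$ its \emph{area} in every dimension, and we work with
\[
f(\bz)=A(\bz)^{1/n}.
\]
From the moment of capture onward we set $A=0$.

Two elementary facts will be used repeatedly. First, let $\tau=\min_i d_i/(V_i+V_e)$, the earliest time at which capture could occur. The set $\cD_i(Y_i)$ contains the ball of radius $\alpha_id_i/(1+\alpha_i)$ about the origin, and it lies in a ball of radius $\alpha_id_i/(1-\alpha_i^2)$. Thus $\cS$ contains the ball of radius $V_e\tau$ about the origin, and
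\begin{equation}\label{eq:tau}
\omega_n^{1/n}V_e\tau\le f\le\frac{\omega_n^{1/n}V_e\tau}{1-\alpha},
\end{equation}
where $\omega_n$ is the volume of the unit ball. In particular, the area is positive until capture and tends to zero at capture.

Second, let $R=\max_{\bq\in\cS}\|\bq\|$, and suppose that the evader runs straight to a point $\bq$ of its initial safe set. Put $t_{\bq}=\|\bq\|/V_e$. At time $t<t_{\bq}$ the evader is at distance $V_e(t_{\bq}-t)$ from its destination, while zone $i$ is at distance at least $V_i(t_{\bq}-t)$. So the evader is free and its destination is still safe. Whatever the pursuers do,
\begin{equation}\label{eq:run}
T\ge t_{\bq}\qquad\text{and}\qquad R(t)\ge V_e(t_{\bq}-t)\quad\text{for }t<t_{\bq}.
\end{equation}

\section{Area-Based Control Strategy}
Every $\bq\in\partial\cS$ satisfies $\|\bq\|=\alpha_i\dist(\bq,Y_i)$ for some $i$. Partition $\partial\cS$ accordingly into Borel sets $\Gamma_1,\dots,\Gamma_N$, breaking ties arbitrarily. We do not assume that these sets are connected. For $\bq\in\Gamma_i$, let $\by(\bq)$ be the point of $Y_i$ nearest to $\bq$. With $\sigma$ denoting surface measure, the \emph{centroid law} is
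\begin{equation}\label{eq:law}
\bF_i=\alpha_i\int_{\Gamma_i}\frac{\by(\bq)-\bq}{\|\by(\bq)\|}\,d\sigma(\bq),
\qquad
\bu_i=-\frac{\bF_i}{\|\bF_i\|}\quad\text{if }\bF_i\ne\bo.
\end{equation}
A pursuer with $\bF_i=\bo$ may use any control, and in particular may stand still. For point capture,
\[
\bF_i=\frac{\alpha_i\,\sigma(\Gamma_i)}{d_i}\,(\bz_i-\mathbf{C}_i),
\]
where $\mathbf{C}_i$ is the centroid of $\Gamma_i$. In the plane this is the law of \cite{mr}. It uses no information about the evader's heading.

The following lemma identifies $\bF_i$ as an area gradient and controls the error in the linear approximation.

\begin{lemma}[Upper Expansion of the Area]\label{lem:expansion}
Let $\xi_i=\bF_i/(nA^{1-1/n})$ at the state $\bz$. For every state $\bz+\zeta$,
\begin{equation}\label{eq:expansion}
f(\bz+\zeta)\le f(\bz)+\sum_i\ip{\xi_i}{\zeta_i}+\frac{f(\bz)}{2(1-\alpha)}\max_i\frac{\|\zeta_i\|^2}{d_i^2}.
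\end{equation}
The function $f$ is locally Lipschitz. For point capture, it is differentiable wherever no two pursuers have both the same position and the same speed.
\end{lemma}

The proof is in the Technical Appendix. Since the law is discontinuous, we must say what its trajectories are. Let $\partial^+f(\bz)$ be the set of supergradients of $f$, that is, of vectors $\xi$ with $f(\bz+\zeta)\le f(\bz)+\ip{\xi}{\zeta}+o(\|\zeta\|)$. A motion is a \emph{centroid play} if, for almost every $t<T$, there is $\xi\in\partial^+f(\bz(t))$ such that
\begin{equation}\label{eq:play}
\ip{\xi_i}{\bu_i(t)}=-\|\xi_i\|\qquad\text{for all }i.
\end{equation}
By Lemma~\ref{lem:expansion}, every motion that obeys \eqref{eq:law} almost everywhere is a centroid play. Wherever $f$ is differentiable, \eqref{eq:law} and \eqref{eq:play} are the same condition.

\begin{proposition}[Existence]\label{prop:existence}
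For every initial state and every evader control, there is a centroid play that continues as long as the evader is free.
\end{proposition}

This is also proved in the Technical Appendix. Along any motion, both $\bz(t)$ and $f(\bz(t))$ are differentiable at almost every $t<T$. At such a time, the supergradient inequality, applied on both sides of $t$, gives
\begin{equation}\label{eq:chain}
\dot f=\sum_i\ip{\xi_i}{\dot\bp_i-\dot\be}\qquad\text{for every }\xi\in\partial^+f(\bz(t)).
\end{equation}
Along a centroid play it follows that
\begin{equation}\label{eq:H}
\dot f\le-H(\xi),\qquad H(\xi):=\sum_iV_i\|\xi_i\|-V_e\Bigl\|\sum_i\xi_i\Bigr\|.
\end{equation}
Up to normalization, $-H$ is the value of the instantaneous game in \cite{mr}. Our task is to find the smallest value that $H$ can take.

\section{Derivation of the Optimal Guarantee}
A direct estimate of $H$ would have to compare the centroids of arbitrarily many boundary pieces. We avoid this by finding one direction in which the growth of the whole set is easy to describe. We then apply the Brunn--Minkowski inequality \cite[Theorem 7.1.1]{schneider}, which states that convex bodies $P,Q\subset\mathbb{R}^n$ satisfy
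\begin{equation}\label{eq:BM}
\Vol(P+Q)^{1/n}\ge\Vol(P)^{1/n}+\Vol(Q)^{1/n}.
\end{equation}

\subsection{The Safe-Reachable Set in Reverse Time}

\begin{lemma}[Minkowski Growth]\label{lem:growth}
Let $\bz$ be a state. Choose any $\by_i\in Y_i$ and $t_i>0$, and put
\[
\bw_i=\by_i/t_i,\qquad \cL=\bigcap_i\cD_i(Y_i/t_i).
\]
Then, for every $s\ge0$, the tuple $\bz+s\bw$ is a state and $\cS(\bz+s\bw)\supseteq\cS(\bz)+s\cL$.
\end{lemma}

\begin{proof}
Convexity of $Y_i$ gives $Y_i+s\bw_i\subseteq(1+s/t_i)Y_i$, and the right side does not contain the origin. The map $Y\mapsto\cD_i(Y)$ reverses inclusions and commutes with positive dilations. Hence
\[
\cD_i(Y_i+s\bw_i)\supseteq(1+s/t_i)\,\cD_i(Y_i)=\cD_i(Y_i)+s\,\cD_i(Y_i/t_i)\supseteq\cS(\bz)+s\cL.
\]
The equality uses the convexity of $\cD_i(Y_i)$. Now intersect over $i$.
\end{proof}

We choose $t_i$ and $\by_i$ from collision courses. Fix a unit vector $\bv$. The function $t\mapsto V_it-\dist(tV_e\bv,Y_i)$ starts at $-d_i$ and increases at rate at least $V_i-V_e$. Let $t_i$ be its unique zero, and let $\by_i$ be the point of $Y_i$ nearest to $t_iV_e\bv$. Write $\cL_{\bv}$ for the resulting set $\cL$. By construction,
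\begin{equation}\label{eq:collision}
\bw_i=V_e\bv-V_i\hat\bu_i\quad\text{for a unit vector }\hat\bu_i,\qquad\text{and}\qquad V_e\bv\in\cL_{\bv}.
\end{equation}

\begin{lemma}[Rate Bound]\label{lem:rate}
For every state $\bz$ and every $\xi\in\partial^+f(\bz)$, there is a unit vector $\bv$ with
\begin{equation}\label{eq:rate}
H(\xi)\ge\limsup_{s\downarrow0}\frac{\Vol(\cS+s\cL_{\bv})^{1/n}-\Vol(\cS)^{1/n}}{s}\ge\Vol(\cL_{\bv})^{1/n}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\bv$ with $\ip{\sum_i\xi_i}{\bv}=-\|\sum_i\xi_i\|$. By \eqref{eq:collision}, $H(\xi)\ge\ip{\xi}{\bw}$. Since $\xi$ is a supergradient,
\[
\ip{\xi}{\bw}\ge\limsup_{s\downarrow0}\frac{f(\bz+s\bw)-f(\bz)}{s}.
\]
Lemma~\ref{lem:growth} gives the first inequality in \eqref{eq:rate}, and \eqref{eq:BM} gives the second.
\end{proof}

\subsection{Exact Value for a Given Team}
Assume point capture in this subsection. A \emph{rendezvous state} is a state of the form $\bz_i=V_e\bv-V_i\hat\bu_i$, where $\bv,\hat\bu_1,\dots,\hat\bu_N$ are unit vectors. If all agents hold these headings, they meet at $V_e\bv$ after one unit of time. Define the \emph{team constant}
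\begin{equation}\label{eq:gamma}
\gamma=\gamma(n;V_e,V_1,\dots,V_N)=\min\{f(\bz):\bz\text{ is a rendezvous state}\}.
\end{equation}
The rendezvous states form a compact set on which $f$ is continuous and positive. The minimum is therefore attained, and $\gamma>0$.

\begin{theorem}[Exact Optimality of the Centroid Law]\label{thm:team}
Consider any team of faster pursuers with point capture in $\mathbb{R}^n$. Fix $a>0$ and put
\[
\bar A(t)=\bigl(\max\{a^{1/n}-\gamma t,\,0\}\bigr)^n.
\]
\begin{enumerate}
\item \textbf{Pursuers:} From every state of area $a$ and against every evader control, every centroid play satisfies $A(t)\le\bar A(t)$ for all $t\ge0$. In particular, $T\le a^{1/n}/\gamma$.
\item \textbf{Evader:} There are a state of area $a$ and a constant evader heading such that $A(t)\ge\bar A(t)$ for all $t\ge0$, whatever controls the pursuers use.
\end{enumerate}
Consequently, let the evader choose the initial state among those of area $a$, and let the payoff be any functional $J(A(\cdot))$ that is nondecreasing in the pointwise order. This game has value $J(\bar A)$, and the centroid law is optimal for the pursuers.
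\end{theorem}

\begin{proof}
For point capture, $Y_i/t_i=\{\bw_i\}$, so $\cL_{\bv}=\cS(\bw)$. By \eqref{eq:collision}, $\bw$ is a rendezvous state. Thus, at every state and for every unit vector $\bv$,
\begin{equation}\label{eq:Lgamma}
\Vol(\cL_{\bv})^{1/n}\ge\gamma.
\end{equation}
Both halves of the theorem follow from this inequality.

\paragraph{Pursuers' Guarantee}
By \eqref{eq:H}, Lemma~\ref{lem:rate} and \eqref{eq:Lgamma}, we have $\dot f\le-\gamma$ almost everywhere before capture. Since $f(\bz(t))$ is locally Lipschitz, $f(\bz(t))\le a^{1/n}-\gamma t$ for $t<T$. The left side is positive, so $T\le a^{1/n}/\gamma$.

\paragraph{Evader's Guarantee}
We first show that every state satisfies
\begin{equation}\label{eq:static}
f\ge\gamma R/V_e.
\end{equation}
Choose a unit vector $\bv$ with $R\bv\in\cS$. Then $t_i\ge R/V_e$ for all $i$. Each $\cD_i(Y_i/t_i)$ is convex and contains the origin, so
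\[
\cD_i(Y_i)=t_i\,\cD_i(Y_i/t_i)\supseteq(R/V_e)\,\cL_{\bv}.
\]
Intersecting over $i$ and using \eqref{eq:Lgamma} proves \eqref{eq:static}.

Now let $\bz^\star$ attain the minimum in \eqref{eq:gamma}, with evader heading $\bv^\star$. Start from $T_0\bz^\star$, where $T_0=a^{1/n}/\gamma$. This state has area $a$, and its safe set contains $T_0V_e\bv^\star$. Let the evader run to that point. By \eqref{eq:run}, for $t<T_0$ it is free and $R(t)\ge V_e(T_0-t)$. By \eqref{eq:static}, $f(\bz(t))\ge\gamma(T_0-t)=a^{1/n}-\gamma t$.

The last assertion of the theorem follows by applying $J$ to the two bounds.
\end{proof}

The payoffs covered include the capture time, the area at any fixed horizon, and the integral of the area with any discount. The pursuers need to know neither the payoff nor $\gamma$. Part 2 holds even against pursuers who are told the evader's whole path in advance. For $N=1$ we have $\gamma=\omega_n^{1/n}V_e/(1+\alpha)$, and the time bound is the familiar $d_1/(V_1-V_e)$.

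\subsection{The Sharp Isoperimetric Inequality}
We now allow arbitrary compact convex capture zones and remove the dependence on the team. Define the \emph{teardrop} with tip $\bq$ as the convex body
\[
\cK_\alpha(\bq)=\{\bx:\|\bx\|+\alpha\|\bx-\bq\|\le\|\bq\|\}.
\]
Write its volume as $k_n(\alpha)\|\bq\|^n$. The calculation in the Technical Appendix gives
\begin{equation}\label{eq:k}
k_2(\alpha)=\frac{2\bigl[(1+2\alpha^2)\arccos\alpha-3\alpha\sqrt{1-\alpha^2}\,\bigr]}{(1-\alpha^2)^2},
\qquad
k_3(\alpha)=\frac{4\pi(1-\alpha)}{3(1+\alpha)^3}.
\end{equation}
It also shows that, for fixed $n$, $k_n(\alpha)$ has order $(1-\alpha)^{(n-1)/2}$ as $\alpha\to1$.

\begin{theorem}[Isoperimetric Inequality for Pursuit]\label{thm:iso}
Put $\gamma_\alpha=V_e\,k_n(\alpha)^{1/n}$.
\begin{enumerate}
\item For any number of pursuers in $\mathbb{R}^n$, with speeds at least $V_e/\alpha>V_e$ and compact convex capture zones, every centroid play satisfies $\dot f\le-\gamma_\alpha$ almost everywhere before capture. Hence
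\begin{equation}\label{eq:iso}
A(0)\ge k_n(\alpha)\,(V_eT)^n.
\end{equation}
\item No strategy achieves a larger constant for all such teams. Given $T_0>0$, $\varepsilon>0$ and a zone $Z$, there is a finite team with all speeds $V_e/\alpha$ and all zones $Z$ that has the following property. From some state with $A(0)\le(1+\varepsilon)k_n(\alpha)(V_eT_0)^n$, a straight-running evader cannot be captured before $T_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first part rests on the fact that a safe set contains the teardrop of each of its points. The second part shows that it need contain little else.

\paragraph{The Inequality}
Let $\bq\in\cD_i(Y)$ and $\bx\in\cK_\alpha(\bq)$. Then
\[
\alpha_i\dist(\bx,Y)\ge\alpha_i\dist(\bq,Y)-\alpha_i\|\bx-\bq\|\ge\|\bq\|-\alpha\|\bx-\bq\|\ge\|\bx\|,
\]
so $\bx\in\cD_i(Y)$. Since $V_e\bv\in\cL_{\bv}$, we obtain
\begin{equation}\label{eq:tear}
\cL_{\bv}\supseteq\cK_\alpha(V_e\bv).
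\end{equation}
Lemma~\ref{lem:rate} now gives $H(\xi)\ge\gamma_\alpha$ for every supergradient. Integrating \eqref{eq:H} proves \eqref{eq:iso}.

\paragraph{Sharpness}
Put $V=V_e/\alpha$ and fix $\bq$ with $\|\bq\|=V_eT_0$. Let $\Sigma$ be the sphere of radius $VT_0$ about $\bq$. Take a dense sequence of unit vectors $\hat\bu_i$. Choose the translate $Y_i$ of $Z$ so that $\ip{\cdot}{\hat\bu_i}$ attains its maximum over $Y_i$ at the point $\bq-VT_0\hat\bu_i\in\Sigma$. Then $\dist(\bq,Y_i)=VT_0$. For each $N$, the first $N$ pursuers therefore define a state whose safe set $\cS_N$ contains $\bq$. By \eqref{eq:run}, the evader survives until $T_0$.

The sets $\cS_N$ decrease to a convex set $\cS_\infty$ that contains the origin. By density, every $\bx\in\cS_\infty$ satisfies $\|\bx\|\le\alpha\dist(\bx,\Sigma)$. The origin lies strictly inside $\Sigma$, so $\cS_\infty$ misses $\Sigma$, and by convexity it lies inside $\Sigma$. There we have $\dist(\bx,\Sigma)=VT_0-\|\bx-\bq\|$, and so $\cS_\infty\subseteq\cK_\alpha(\bq)$. Thus $\lim_N\Vol(\cS_N)\le k_n(\alpha)(V_eT_0)^n$, and any large $N$ suffices.
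\end{proof}

The inequality also compares the centroid law with the best strategy from each individual state. Let $T^\star(\bz)$ be the infimum of the capture times that the pursuers can guarantee from $\bz$.

\begin{corollary}[Comparison with Minimum Time]\label{cor:ratio}
Under the assumptions of Theorem~\ref{thm:iso}, every centroid play from $\bz$ satisfies
\[
T\le\bigl(\omega_n/k_n(\alpha)\bigr)^{1/n}\,T^\star(\bz).
\]
\end{corollary}

\begin{proof}
We have $A\le\omega_nR^n$, and $T^\star\ge R/V_e$ by \eqref{eq:run}. Apply \eqref{eq:iso}.
\end{proof}

In the plane this factor is below $2.3$ for $\alpha=2/3$, the value in the example of \cite{mr}. It is below $6.5$ for $\alpha=0.99$. It does not depend on the number of pursuers.

The teardrop is also the only shape that can keep the law close to its worst case. For convex bodies $P$ and $Q$, let $\delta(P,Q)$ be the infimum of $\Vol(P\triangle Q')/\Vol(P)$ over translated positive dilates $Q'$ of $Q$ with the volume of $P$. Figalli, Maggi and Pratelli \cite{fmp} proved that, for a constant $c_n>0$ and $\Vol(Q)\le\Vol(P)$,
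\begin{equation}\label{eq:FMP}
\Vol(P+Q)^{1/n}\ge\bigl(\Vol(P)^{1/n}+\Vol(Q)^{1/n}\bigr)
\left(1+c_n\,\delta(P,Q)^2\,\frac{\Vol(Q)^{1/n}}{\Vol(P)^{1/n}}\right).
\end{equation}

\begin{corollary}[Slow Capture Forces a Teardrop]
Let $\Delta(t)=\inf_{\|\bv\|=1}\delta(\cS(\bz(t)),\cK_\alpha(\bv))$. Under the assumptions of Theorem~\ref{thm:iso}, every centroid play satisfies
\[
T+c_n\int_0^T\Delta(t)^2\,dt\le\frac{A(0)^{1/n}}{\gamma_\alpha}.
\]
\end{corollary}

\begin{proof}
Insert \eqref{eq:tear} in the middle term of \eqref{eq:rate}, and apply \eqref{eq:FMP} with $P=\cS$ and $Q=s\,\cK_\alpha(V_e\bv)$. Letting $s\downarrow0$ gives $H(\xi)\ge\gamma_\alpha(1+c_n\Delta^2)$. Now integrate \eqref{eq:H}.
\end{proof}

\subsection{Limits of Optimality}
Theorem~\ref{thm:team} takes the worst case over initial states of a given area. One might ask instead for a single strategy that is optimal from every state at every horizon. No such strategy exists, even if the pursuers observe the evader's current velocity.

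\begin{proposition}[Conflicting Horizons]\label{prop:limits}
Consider point capture in the plane with $V_e=1$, the evader at the origin, and two pursuers of speed $V>1$ at $(0,\pm d)$.
\begin{enumerate}
\item There are two times such that no nonanticipative strategy minimizes the worst-case area at both.
\item As $V\downarrow1$, the centroid law captures from this state in time $O(T^\star)$. The worst-case time of pure pursuit, in which each pursuer aims at the evader, is at least $T^\star V/\sqrt{V^2-1}$.
\end{enumerate}
\end{proposition}

The proof is in the Technical Appendix. It also shows that pure pursuit exceeds the time bound of \eqref{eq:iso} by an unbounded factor. The guarantee therefore depends on the choice of law and does not follow from superior speed alone.

\subsection{Sampling, Model Error and Walls}
The guarantee survives three departures from the ideal model. The first is that headings are updated only at discrete times.

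\begin{proposition}[Sampled Control]\label{prop:sampled}
Fix $0<\eta<1$. Let the pursuers compute \eqref{eq:law} at the times $s_0=0$, $s_{k+1}=s_k+\eta\,\tau(s_k)$, and hold their controls in between. Let $g=\gamma$ for point capture and $g=\gamma_\alpha$ otherwise, and suppose that
\[
g_\eta:=g-\frac{\eta\,\omega_n^{1/n}V_e}{2(1-\alpha)^2}>0.
\]
Then $A(t)^{1/n}\le A(0)^{1/n}-g_\eta t$ before capture, and $T\le A(0)^{1/n}/g_\eta$.
\end{proposition}

\begin{proof}
During a time $s\le\eta\tau$ after an update, the displacement $\zeta$ satisfies
\[
\ip{\xi}{\zeta}\le-sH(\xi)\le-sg,\qquad \max_i\|\zeta_i\|^2/d_i^2\le s^2/\tau^2\le s\eta/\tau.
\]
By \eqref{eq:expansion} and \eqref{eq:tau}, $f$ falls by at least $g_\eta s$. Hence the update times are bounded by $A(0)^{1/n}/g_\eta$. Their gaps $\eta\tau(s_k)$ tend to zero, so capture occurs at $\lim_ks_k$.
\end{proof}

Next, the pursuers may misjudge the evader's speed or steer inaccurately.

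\begin{proposition}[Model Error]
Let the safe set and the law \eqref{eq:law} be computed from the true positions and arbitrary fixed ratios $\alpha_i\in(0,1)$. Suppose that the evader's true speed is at most $U$. Suppose also that each pursuer has bounded velocity, with component at least $W_i>U$ along its commanded heading whenever $\bF_i\ne\bo$. Then
\[
T\le\left(\frac{A(0)}{\omega_n}\right)^{1/n}\max_i\frac{1+\alpha_i}{\alpha_i(W_i-U)}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:chain}, inequality \eqref{eq:H} holds with $W_i$ and $U$ in place of $V_i$ and $V_e$. Repeat the proof of Lemma~\ref{lem:rate} with $t_i$ defined by $\dist(t_iU\bv,Y_i)=W_it_i$. This is allowed because Lemma~\ref{lem:growth} holds for all $t_i>0$. We have $d_i/t_i\ge W_i-U$, so $\cL$ contains a ball of radius $\min_i\alpha_i(W_i-U)/(1+\alpha_i)$. Hence $f$ falls at a rate of at least $\omega_n^{1/n}$ times this radius.
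\end{proof}

For example, heading errors up to an angle $\theta$ are tolerated whenever $V_i\cos\theta>U$ for all $i$.

Finally, area-based control is often used in a bounded arena $\Omega$. The safe set is then clipped to $\Omega\cap(\be+\cS)$, whose area we denote by $A_\Omega$. Under the \emph{clipped law}, each pursuer heads for the centroid of its share of the boundary inside the interior of $\Omega$, if that share has positive measure. Capture remains guaranteed, although we do not claim that the following bound is sharp.

\begin{proposition}[Convex Arenas]\label{prop:arena}
Let $\Omega\subset\mathbb{R}^n$ be a compact convex set with nonempty interior, and assume faster pursuers and point capture. Every motion in $\Omega$ that obeys the clipped law almost everywhere satisfies
\[
T\le\frac{C\,A_\Omega(0)^{1/n}}{V_e(1-\alpha)^n}.
\]
The constant $C$ depends only on $n$ and on the positive number $\beta=(\Vol(\Omega)-A_\Omega(0))/(\diam\Omega)^n$.
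\end{proposition}

The proof is in the Technical Appendix.

\section{Conclusion}
For faster pursuers in obstacle-free space, the centroid law captures from every state. With point capture, it attains the exact value of the dynamic area game in which the evader chooses an initial state of given area. That value is determined by the smallest safe-reachable set among rendezvous states. Over all teams with a given minimum speed, the extremal set is a teardrop, and its volume is the sharp constant relating area to capture time.

The exact optimality is a worst-case statement. From an individual state we have only the factor in Corollary~\ref{cor:ratio}, and we do not know the best such factor. Sharp constants in convex arenas also remain open. Environments with obstacles are not covered, since the safe-reachable set there need not be convex and Lemma~\ref{lem:growth} no longer applies.

\section{Technical Appendix}

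\subsection{Proof of Lemma \ref{lem:expansion}}
\begin{proof}
Let $h_Q(\nu)=\max_{\bx\in Q}\ip{\bx}{\nu}$ be the support function of a convex body $Q$. Minkowski's first inequality \cite[Theorem 7.2.1]{schneider} states that
\begin{equation}\label{eq:mink}
\Vol(P)^{1-1/n}\Vol(Q)^{1/n}\le\frac1n\int_{\partial P}h_Q(\nu)\,d\sigma,
\end{equation}
with equality for $Q=P$. Here $\nu$ is the outer unit normal of $P$, which is unique almost everywhere. Take $P=\cS(\bz)$ and $Q=\cS(\bz+\zeta)$.

The support function of $\cB_i(\by)$ at a unit vector $\nu$ is
\[
h_i(\by,\nu)=\frac{\alpha_i\|\by\|-\alpha_i^2\ip{\by}{\nu}}{1-\alpha_i^2}\ge\frac{\alpha_i\|\by\|}{1+\alpha_i}.
\]
Let $\bq\in\Gamma_i$ have a unique normal $\nu$, and put $\by=\by(\bq)$. The ball $\cB_i(\by)$ contains $P$ and has $\bq$ on its boundary, so $\nu$ is also its normal at $\bq$. Therefore $h_P(\nu)=h_i(\by,\nu)$ and $\bq=(\alpha_i\|\by\|\nu-\alpha_i^2\by)/(1-\alpha_i^2)$. It follows that
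\begin{equation}\label{eq:gradh}
\nabla_{\by}h_i(\by,\nu)=\frac{\alpha_i}{1-\alpha_i^2}\left(\frac{\by}{\|\by\|}-\alpha_i\nu\right)=\alpha_i\frac{\by-\bq}{\|\by\|}.
\end{equation}
The inequality between arithmetic and geometric means gives
\[
\|\by+\zeta_i\|\le\|\by\|+\frac{\ip{\by}{\zeta_i}}{\|\by\|}+\frac{\|\zeta_i\|^2}{2\|\by\|}.
\]
Since $Q\subseteq\cB_i(\by+\zeta_i)$ and $\|\by\|\ge d_i$, we obtain
\[
h_Q(\nu)\le h_i(\by+\zeta_i,\nu)\le h_P(\nu)+\alpha_i\frac{\ip{\by-\bq}{\zeta_i}}{\|\by\|}+h_P(\nu)\frac{\|\zeta_i\|^2}{2(1-\alpha_i)d_i^2}.
\]
Insert this in \eqref{eq:mink} and divide by $A^{1-1/n}$. The result is \eqref{eq:expansion}.

On a small ball of states, $f$ is bounded by \eqref{eq:tau}, so the error term in \eqref{eq:expansion} is at most $M\|\zeta\|^2$ for a constant $M$. Then $f-M\|\cdot\|^2$ has an affine upper support at every point of the ball, and so it is concave. Hence $f$ is locally Lipschitz.

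For point capture, let $\rho_i(\theta,\bz_i)$ be the distance from the origin to $\partial\cB_i(\bz_i)$ in the unit direction $\theta$. This function is smooth, and
\[
A=\frac1n\int_{\|\theta\|=1}\min_i\rho_i(\theta,\bz_i)^n\,d\theta.
\]
The center and radius of $\cB_i(\bz_i)$ determine $\alpha_i$ and $\bz_i$. If no two pursuers share both position and speed, the spheres are therefore distinct, and the minimizing index is unique for almost every $\theta$. Dominated convergence shows that the directional derivatives of $A$ exist and are linear in the direction. As $A$ is locally Lipschitz, it is differentiable at that state, and so is $f$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:existence}}
\begin{proof}
Put $b=\tau(0)/2$. On $[0,b]$, every motion satisfies $\|\bz_i-\bz_i(0)\|\le d_i(0)/2$ for all $i$. Let $G$ be the larger compact set of states given by $\|\bz_i-\bz_i(0)\|\le3d_i(0)/4$. By Lemma~\ref{lem:expansion}, there is a constant $M$ such that the vectors $\xi(\bz)$ of that lemma satisfy
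\begin{equation}\label{eq:semi}
f(\bz')\le f(\bz)+\ip{\xi(\bz)}{\bz'-\bz}+M\|\bz'-\bz\|^2\qquad(\bz,\bz'\in G).
\end{equation}
These vectors are bounded on $G$ because $f$ is locally Lipschitz.

Apply \eqref{eq:law} at the multiples of $b/k$, holding the controls in between. Call the resulting motion $\bz^k$, and let $\xi^k(t)$ be the vector $\xi$ at the latest sampling time. Summing \eqref{eq:semi} over the steps gives
\begin{equation}\label{eq:energy}
f(\bz^k(b))-f(\bz(0))\le-\int_0^b\sum_i\bigl(V_i\|\xi_i^k\|+\ip{\xi_i^k}{\dot\be}\bigr)\,dt+O(1/k).
\end{equation}
Along a subsequence, $\bz^k$ converges uniformly to an admissible motion $\bz$, and $\xi^k$ converges weakly in $L^2$ to some $\xi$. For each fixed $\bz'\in G$, inequality \eqref{eq:semi} is affine in $\xi$, so it passes to the limit for almost every $t$. Using a countable dense set of points $\bz'$ and continuity, we conclude that $\xi(t)\in\partial^+f(\bz(t))$ almost everywhere.

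The integral of a norm is weakly lower semicontinuous. So \eqref{eq:energy} holds for $\bz$ and $\xi$, with no error term. Comparing it with the integral of \eqref{eq:chain} yields
\[
\int_0^b\sum_i\bigl(\ip{\xi_i}{\dot\bp_i}+V_i\|\xi_i\|\bigr)\,dt\le0.
\]
Each summand is nonnegative, so each vanishes almost everywhere. This is \eqref{eq:play}.

Repeat the construction from time $b$, and so on. Either the intervals cover $[0,\infty)$, or their lengths $\tau/2$ tend to zero. In the second case, capture occurs at the limit of their endpoints.
\end{proof}

\subsection{Proof of the Teardrop Volume Formula}
\begin{proof}
Let $\|\bq\|=1$, and use polar coordinates about the tip. Write $\bx=\bq+\rho\theta$ with $\rho>0$ and $\|\theta\|=1$, and put $c=-\ip{\theta}{\bq}$. Then $\bx\in\cK_\alpha(\bq)$ exactly when $\alpha\rho\le1$ and $1-2\rho c+\rho^2\le(1-\alpha\rho)^2$. The second condition is
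\[
\rho\le\frac{2(c-\alpha)}{1-\alpha^2},
\]
and it implies the first. In the plane, this describes the inner loop of a lima\c{c}on. Integration gives
\[
k_n(\alpha)=\frac{(n-1)\omega_{n-1}}{n}\left(\frac{2}{1-\alpha^2}\right)^{n}\int_\alpha^1(c-\alpha)^n(1-c^2)^{(n-3)/2}\,dc.
\]
For $n=3$ the integral is $(1-\alpha)^4/4$. For $n=2$, the substitution $c=\cos\phi$ shows that it equals $\frac12[(1+2\alpha^2)\arccos\alpha-3\alpha\sqrt{1-\alpha^2}]$. This proves \eqref{eq:k}. In general, the substitution $c=\alpha+(1-\alpha)s$ shows that the integral has order $(1-\alpha)^{n+(n-1)/2}$ as $\alpha\to1$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limits}}
\begin{proof}
The initial safe set is the lens $(V^2-1)\|\bq\|^2+2d|q_2|\le d^2$. It has $R=d/\sqrt{V^2-1}$, attained at $(\pm R,0)$, and it lies in the strip $|q_2|\le d/(V+1)$.

If the evader has velocity $(v_1,v_2)$, let the pursuers use the velocities $(v_1,\mp\sqrt{V^2-v_1^2})$. All three agents then stay on a common vertical line, with the evader between the pursuers. The gap between the pursuers closes at rate at least $2\sqrt{V^2-1}$, so capture occurs by time $R$. Together with \eqref{eq:run}, this gives $T^\star=R$. The optimal worst-case area at time $R$ is therefore zero.

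\paragraph{Part 1}
By Lemma~\ref{lem:expansion} and symmetry, $f$ is differentiable at the initial state, with $\xi_1=(0,m)$ and $\xi_2=(0,-m)$ for some $m>0$. Let $\ell(t)$ be the decrease in the vertical gap between the pursuers up to time $t$. Uniformly over all motions,
\[
f(\bz(t))=f(\bz(0))-m\,\ell(t)+o(t).
\]
Moving vertically guarantees $\ell(t)=2Vt$.

Now take any strategy that is optimal at time $R$, and let the evader run to $(R,0)$. Capture cannot occur before time $R$, so it occurs at $(R,0)$. One pursuer must run straight to that point at full speed, and its vertical speed is $\sqrt{V^2-1}$. Hence $\ell(t)\le(V+\sqrt{V^2-1})\,t$. For a sufficiently small $t_0>0$, independent of the strategy, the strategy is not optimal at time $t_0$.

\paragraph{Part 2}
The lens has area
\[
A(0)\le\frac{4Rd}{V+1}=4R^2\sqrt{\frac{V-1}{V+1}}.
\]
Since $k_2(1/V)$ has order $\sqrt{V-1}$, the time bound in \eqref{eq:iso} is $O(R)$ as $V\downarrow1$.

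Under pure pursuit, let the evader run along the positive horizontal axis. The two pursuers move symmetrically. Let $r=\|\be-\bp_1\|$, and let $x$ be the horizontal component of $\be-\bp_1$. Then $\dot r=x/r-V$ and $\dot x=1-Vx/r$, so $Vr+x=Vd-(V^2-1)t$. Capture requires $r=x=0$. It thus takes time $Vd/(V^2-1)=RV/\sqrt{V^2-1}$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:arena}}
\begin{proof}
Let $\Gamma_i$ now denote the share of pursuer $i$ that lies in the interior of $\Omega$. Repeat the proof of Lemma~\ref{lem:expansion} with the clipped sets as $P$ and $Q$, in a fixed frame. At almost every boundary point on the wall, $h_Q(\nu)\le h_\Omega(\nu)=h_P(\nu)$. On $\Gamma_i$, a displacement of the evader adds its inner product with $\nu$ to the earlier bound. As before, $A_\Omega$ is locally Lipschitz before capture, and almost everywhere
\begin{equation}\label{eq:arena}
\dot A_\Omega\le\sum_i\int_{\Gamma_i}\Bigl(\ip{\nu}{\dot\be}+\ip{\nabla_{\by}h_i(\bz_i,\nu)}{\dot\bp_i-\dot\be}\Bigr)\,d\sigma.
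\end{equation}
By \eqref{eq:gradh}, the clipped law minimizes the right side over the pursuers' velocities. The right side is affine in $\dot\be$, so it suffices to bound it when $\dot\be=V_e\bv$ with $\|\bv\|=1$. We may then replace $\dot\bp_i$ by the collision velocity $V_i\hat\bu_i$ of \eqref{eq:collision}, for which $\dot\bp_i-\dot\be=-\bz_i/t_i$.

Measure positions from the evader again, and let $r_i$ be the radius of $\cB_i(\bz_i)$. Both $\bq\in\Gamma_i$ and $\bq_i^\star=t_iV_e\bv$ lie on the boundary of this ball. Homogeneity of $h_i$ gives $\ip{\nabla_{\by}h_i}{\bz_i}=h_i(\bz_i,\nu)=\ip{\nu}{\bq}$. The integrand in \eqref{eq:arena} therefore becomes
\[
\frac{\ip{\nu}{\bq_i^\star-\bq}}{t_i}=-\frac{\|\bq-\bq_i^\star\|^2}{2r_it_i}\le-\frac{V_e(1-\alpha)}{2}\,\|\theta-\bv\|^2,
\qquad\theta=\frac{\bq}{\|\bq\|}.
\]
Here we used $\|\bq-\bq_i^\star\|^2\ge\|\bq\|\,\|\bq_i^\star\|\,\|\theta-\bv\|^2$ and $\|\bq\|\ge(1-\alpha_i)r_i$. In particular, $A_\Omega$ is nonincreasing.

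Let $\Theta$ be the set of directions $\theta$ of points in $\bigcup_i\Gamma_i$. Every interior point of $\Omega$ outside the safe set lies in such a direction from the evader. Hence the spherical measure of $\Theta$ is at least
\[
\frac{n\,(\Vol(\Omega)-A_\Omega(t))}{(\diam\Omega)^n}\ge n\beta.
\]
We have $\beta>0$, because each pursuer starts in $\Omega$ and outside the closed safe set. Removing a cap of measure $n\beta/2$ about $\bv$ shows that $\int_\Theta\|\theta-\bv\|^2\,d\theta\ge c$, for some $c=c(n,\beta)>0$.

Finally, $d\sigma\ge\|\bq\|^{n-1}d\theta$ on the boundary, and \eqref{eq:tau} gives $\|\bq\|\ge V_e\tau\ge(1-\alpha)(A_\Omega/\omega_n)^{1/n}$. Substituting into \eqref{eq:arena} yields
\[
\frac{d}{dt}A_\Omega^{1/n}\le-\frac{c\,V_e(1-\alpha)^n}{2n\,\omega_n^{1-1/n}}.
\]
Since $A_\Omega>0$ before capture, integration proves the claim.
\end{proof}

\end{document}
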